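# Learning the Mean Square Prediction Error of Misspecified Gaussian Process Models from Closed-Loop Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance reported by a Gaussian process model can be far from its actual error when the covariance function is wrong. We show that the actual error can be learned without a parametric description of the true covariance. We assume only that this covariance is a scale mixture of squared exponential functions, which includes every radial covariance function that is valid in all dimensions. The data may be noise-free and may be collected under arbitrary feedback. If the distances between inputs stay in a polynomial range, one estimator recovers the mean square prediction error of every model within a factor $1\pm\varepsilon$ at all but $\tilde O(\sqrt m/\varepsilon^2)$ of the first $m$ steps. Its cumulative loss is $\tilde O(\sqrt m)$ in general and $\tilde O(m^{1/(2d)})$ on a $d$-dimensional grid. Both rates are minimax optimal up to logarithms. For the larger class of radially non-increasing spectral densities, every estimator has linear worst-case loss.

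## I. Introduction

Gaussian process (GP) models are popular in learning-based control because each prediction comes with a variance [2]. Controllers use this variance as a substitute for the mean square prediction error (MSPE). The substitution presumes the correct covariance function, which is rarely known.

Beckers, Umlauft and Hirche [1] bound the MSPE of a misspecified model from above, complementing a lower bound in [3]. They require a finite list of covariance functions, with hyperparameter ranges, that contains the truth. Their bound is a worst case over this list, and they suggest shortening the list by statistical tests. Later bounds tolerate a prescribed kernel mismatch [4] or learn a region for the lengthscales of a known kernel [5]. This leaves open whether the data can replace the list altogether, and how much accuracy is then lost.

In spatial statistics, conditions under which a fixed wrong covariance is asymptotically harmless are given in [6], [7]. Estimated covariances are treated under contiguity-type conditions [8], in parametric models on growing domains [9], and nonparametrically on grids [10]. Estimators for completely monotone covariance profiles are proposed in [11]. Bounds on the sequential logarithmic loss are known for a fixed covariance function and noisy data [12]. To our knowledge, no earlier result gives relative accuracy over a nonparametric class from noise-free data at adaptively chosen inputs. The obstacle is that the true variance can decay faster than exponentially in the number of data points. Two covariance functions that agree to many digits can then have very different prediction errors.

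The contribution of this paper is the minimax rate of this problem, up to logarithms, for scale mixtures of squared exponential (SE) functions. The main step is an approximation theorem. On all sets of $m$ points at once, each octave of lengthscales can be replaced by $O(\sqrt{m\log m})$ SE functions with a small *relative* error in the Gram matrix, however ill-conditioned that matrix is (Theorem 1). This yields an estimator of the MSPE (Theorem 2). Theorem 3 shows that its rate is optimal, and Theorem 4 shows that isotropy with a non-increasing spectral density would not be enough.

Several tools are classical. Code-length weights and their Hellinger analysis go back to [13], [14], moment matching for mixtures appears in [15], and the use of mutual information follows [16]. Gaussian tails of sparse Fourier sums were used for kernel approximation in [17].

**Notation:** $A\preceq B$ means that $B-A$ is positive semidefinite, and $A\circ B$ is the entrywise product. The total mass of a measure $\nu$ is $|\nu|$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbol $\tilde O$ hides logarithmic factors.

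## II. Preliminaries and Problem Setting

### A. Gaussian Process Models

Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$. We observe $y_\tau=f(x_\tau)+e_\tau$ with independent noise $e_\tau\sim\mathcal N(0,\sigma_e^2)$, where $\sigma_e=0$ is allowed. The input $x_\tau$ is any measurable function of $y_1,\dots,y_{\tau-1}$ and of a random element independent of $f$ and the noise. Let $\mathcal F_\tau$ be the $\sigma$-algebra generated by these past outputs and this random element.

Write $K^{(m)}=[k(x_i,x_j)]_{i,j\le m}+\sigma_e^2I$ and $k_\tau=[k(x_i,x_\tau)]_{i<\tau}$. Given $\mathcal F_\tau$, the output $y_\tau$ has a Gaussian density $p_\tau$ with mean and variance

$$\mu_\tau=k_\tau^\top (K^{(\tau-1)})^{-1}y_{1:\tau-1},\qquad \sigma_\tau^2=k(x_\tau,x_\tau)+\sigma_e^2-k_\tau^\top (K^{(\tau-1)})^{-1}k_\tau. \tag{1}$$

Along every trajectory, $\prod_{\tau\le m}p_\tau(y_\tau)$ equals the density of $\mathcal N(0,K^{(m)})$ evaluated at $y_{1:m}$.

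### B. Problem Setting

A second model produces an $\mathcal F_\tau$-measurable prediction $\hat\mu_\tau$. It may be a GP with a wrong covariance function whose hyperparameters are refitted at every step. Its MSPE given the data is

$$M_\tau=\mathrm E[(y_\tau-\hat\mu_\tau)^2\mid\mathcal F_\tau]=\sigma_\tau^2+(\mu_\tau-\hat\mu_\tau)^2 .$$

For fixed inputs and fixed hyperparameters, the expectation of $M_\tau$ is the error studied in [1] plus $\sigma_e^2$.

An *estimator* computes a pair $(\tilde\mu_\tau,\tilde\sigma_\tau)$ from $x_{1:\tau}$ and $y_{1:\tau-1}$, and reports $\tilde M_\tau=\tilde\sigma_\tau^2+(\tilde\mu_\tau-\hat\mu_\tau)^2$. Its loss is

$$\ell_\tau=\min\Big\{1,\frac{(\tilde\mu_\tau-\mu_\tau)^2+(\tilde\sigma_\tau-\sigma_\tau)^2}{\sigma_\tau^2}\Big\}.$$

If $\ell_\tau<1$, the triangle inequality in $\mathbb R^2$ gives, for every $\hat\mu_\tau$,

$$\big|\tilde M_\tau^{1/2}-M_\tau^{1/2}\big|\le \ell_\tau^{1/2}M_\tau^{1/2}. \tag{2}$$

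The goal is to make $\sum_{\tau\le m}\ell_\tau$ small without knowing $k$ or $\sigma_e$.

**Assumption 1.** There are weights $w_1,\dots,w_d>0$ and a finite measure $\nu$ on $[0,\infty)$ with $\nu((0,\infty))>0$ such that

$$k(x,x')=\int e^{-t\|x-x'\|_w^2/2}\,d\nu(t),\qquad \|x\|_w^2=\sum_i w_ix_i^2 . \tag{3}$$

If $\sigma_e=0$, the inputs are pairwise distinct.

All of $\nu$, $w$ and $\sigma_e$ are unknown. By Schoenberg's theorem [18], (3) covers every nonconstant continuous radial profile that is positive definite in all dimensions. Examples are the SE, rational quadratic, Matérn and powered exponential functions with arbitrary hyperparameters.

The bounds depend logarithmically on the range of scales. Let $\Delta_m$ be the smallest $\Delta\ge2$ such that

- $|\nu|\le\Delta$ and $\nu([1/\Delta,\infty))\ge1/\Delta$;
- all nonzero numbers among the $w_i$, $\sigma_e^2$ and $\|x_i-x_j\|_w$, $i,j\le m$, lie in $[1/\Delta,\Delta]$.

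The estimator does not need to know $\Delta_m$.

### C. Application scenarios

**State space models:** For $x_{\tau+1}=f(x_\tau)$, the inputs are earlier outputs of the unknown function. If the components of $f$ are independent GPs, each component fits the setting above, with the other components acting as the independent random element. The results then quantify the one-step error of a learned model along the trajectory used to train it.

**Tracking control:** Consider the scalar system $x_{\tau+1}=f(x_\tau)+u_\tau+e_\tau$ with reference $r_\tau$ and control $u_\tau=r_{\tau+1}-\tilde\mu_\tau$. Whenever $\ell_\tau<1$, its conditional mean square tracking error is at most $(1+\ell_\tau)\sigma_\tau^2$. A controller that knows $k$ and has the same data cannot do better than $\sigma_\tau^2$.

## III. Mean square prediction error

We first reduce (3) to a short sum of SE functions. We then build a countable list of such sums and average over it.

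### A. Short sums of squared exponential functions

Fix $m\ge2$ points and put

$$G_t=[e^{-t\|x_i-x_j\|_w^2/2}]_{i,j\le m},\qquad K_\nu=\int G_t\,d\nu(t).$$

Choose $z_1,\dots,z_m\in\mathbb R^D$ whose Euclidean distances equal the weighted distances of the inputs. Both $D=d$ and $D=m$ are possible. For $v\in\mathbb R^m$, let $g(t)=v^\top G_tv$ and $F(\omega)=\sum_jv_je^{\mathrm i\omega^\top z_j}$. Let $\rho$ be the image of $(2\pi)^{-D/2}|F(\omega)|^2d\omega$ under $u=\|\omega\|^2/2$. The Fourier transform of the Gaussian gives

$$g(1/s)=s^{D/2}\int e^{-su}\,d\rho(u). \tag{4}$$

The first lemma limits the frequencies to which $m$ points can be sensitive, wherever they lie.

**Lemma 1.** For $D=m$, there is an absolute constant $C_0$ such that

$$\int e^{-u/2}d\rho\le e^{C_0m}\int e^{-2u}d\rho .$$

*Proof.* We use the Turán–Nazarov inequality [19]. If $P$ is a linear combination of at most $m$ functions $e^{\mathrm i\lambda r}$ with real $\lambda$, and $E$ is a subset of positive measure of an interval $I$, then

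$$\sup_I|P|\le(C|I|/|E|)^{m-1}\sup_E|P|.$$

Fix a unit vector $\theta$. Put $a=\sqrt m$ and $Q=a^{-1}\int_a^{2a}|F(r\theta)|^2dr$. The subset of $[a,2a]$ on which $|F(r\theta)|^2\le2Q$ has measure at least $a/2$. Hence $|F(r\theta)|^2\le2Q\,(C(2+r/a))^{2m}$ for all $r\ge0$. Substituting $r=as$,

$$\int_0^\infty|F(r\theta)|^2r^{m-1}e^{-r^2/4}dr\le 2Qa^mC^{2m}\int_0^\infty\big((2+s)^3e^{-s^2/4}\big)^mds\le Qa^me^{Cm}.$$

On the other hand, restriction to $[a,2a]$ gives $\int_0^\infty|F(r\theta)|^2r^{m-1}e^{-r^2}dr\ge Qa^me^{-4m}$. Integration over $\theta$ proves the claim. ∎

**Lemma 2.** Let $G$ and $G'$ be the SE Gram matrices of the same $m$ points with parameters $(t,w)$ and $(t',w')$, where $t,t'>0$. If $|\log(t'w_i'/(tw_i))|\le\epsilon$ for all $i$, then $G'\preceq e^{C_1m\epsilon}G$ with an absolute constant $C_1$.

*Proof.* Diagonalize the forms $t\|\cdot\|_w^2$ and $t'\|\cdot\|_{w'}^2$ simultaneously on the span of the points. After padding with zeros, we obtain coordinates in $\mathbb R^m$ in which they have matrices $I$ and $\operatorname{diag}(e^{\beta_l})$, with $|\beta_l|\le\epsilon$.

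Let $Z\sim\mathcal N(0,I_m)$, $F_h(\omega)=F(\operatorname{diag}(e^{h\beta_l/2})\omega)$ and $\gamma(h)=\mathrm E|F_h(Z)|^2$. Then $\gamma(0)=v^\top Gv$ and $\gamma(1)=v^\top G'v$. Differentiating the Gaussian density yields

$$\gamma'(h)=\tfrac12\mathrm E\Big[|F_h(Z)|^2\sum_l\beta_l(Z_l^2-1)\Big]\le\epsilon\int(u+m/2)e^{-u}d\rho_h ,$$

where $\rho_h$ is the measure associated with $F_h$. Lemma 1 and Jensen's inequality give $\int ue^{-u}d\rho_h\le2C_0m\int e^{-u}d\rho_h$. Thus $\gamma'\le(2C_0+\tfrac12)m\epsilon\gamma$, and the claim follows by integration. ∎

The next lemma is the source of the square root. Each part of a mixture matters only for some frequencies, and these frequency ranges overlap little.

**Lemma 3.** Let $\zeta$ be a finite measure on $[1,2]$ with Laplace transform $L(u)=\int e^{-su}d\zeta(s)$. Let $U\ge2$ and $1\le b\le U$. There is a measure on $[1,2]$ with at most $C\sqrt{Ub}$ atoms whose Laplace transform $L^*$ satisfies $L^*\le L$ on $\mathbb R$ and $L-L^*\le Ue^{-b}L$ on $[0,U]$.

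*Proof.* Split $[1,2]$ into $J=\lceil\sqrt{U/b}\rceil\le U$ consecutive cells of length $1/J$. Let $L_j$ be the Laplace transform of the restriction $\zeta_j$ to cell $j$, and ignore cells of zero mass. Since $-(\log L_j)'$ lies in the closure of cell $j$,

$$\big(\log(L_j/L_l)\big)'\ge(l-j-1)/J\ge0\qquad\text{for }l>j. \tag{5}$$

Therefore

$$I_j=\{u\in[0,U]:L_j(u)\ge e^{-b}L_l(u)\text{ for all }l\}$$

is a closed interval or empty.

Let $l(u)$ be the smallest index that maximizes $L_l(u)$. Suppose that $u_0<u_1$ lie in $I_j$ and $l(u_1)\ge j+2$. The function $\log(L_j/L_{l(u_1)})$ is at least $-b$ at $u_0$ and at most $0$ at $u_1$. By (5), $u_1-u_0\le bJ$. The same conclusion holds if $l(u_0)\le j-2$. Hence the part of $I_j$ on which $|l(u)-j|\ge2$ has measure at most $2bJ$. Each $u$ satisfies $|l(u)-j|\le1$ for at most three indices $j$, so

$$\sum_j|I_j|\le2bJ^2+3U. \tag{6}$$

Discard the cells with empty $I_j$. For the others, let $a_j=\min I_j$, $R_j=|I_j|/J$ and $n_j=\lceil4R_j+b\rceil$. Keep $\zeta_j$ if it is supported on at most $n_j$ points. Otherwise take the $n_j$-point Gauss quadrature rule of $e^{-a_js}d\zeta_j(s)$ and multiply its weights by $e^{a_js}$. Call the resulting Laplace transform $L_j^*$.

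The $n$-point Gauss rule has positive weights and nodes in the closed cell. Its error for a smooth function $\phi$ is $\phi^{(2n)}(\xi)/(2n)!$ times the integral of the squared monic node polynomial, for some $\xi$ in the closed cell. Apply this to $\phi(s)=e^{-(u-a_j)(s-s_j)}$, where $s_j$ is the left end of the cell. All even derivatives of $\phi$ are nonnegative, so $L_j^*\le L_j$ on $\mathbb R$. For $u\in I_j$ we have $e^{-R_j}\le\phi\le1$, and the node polynomial is bounded by $J^{-n_j}$. Thus

$$\frac{L_j-L_j^*}{L_j}\le e^{R_j}\frac{R_j^{2n_j}}{(2n_j)!}\le e^{R_j}(e/8)^{2n_j}\le e^{-b}.$$

For $u\in[0,U]\setminus I_j$ we have $L_j-L_j^*\le L_j\le e^{-b}L$. Summing over $j$ proves the error bound. By (6), the number of atoms is at most $C(bJ+U/J)\le C\sqrt{Ub}$. ∎

**Theorem 1.** Let $\nu$ be a finite measure on $[a,2a]$ with $a>0$. Let $m\ge2$, $\eta\in[0,1]$ and $N=\min\{m,\,d+\log(m/\eta)\}$, where $N=m$ if $\eta=0$. There is a measure $\nu^*$ on $[a,2a]$ with at most $C\sqrt{N\log m}$ atoms such that, for every set of $m$ inputs,

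$$0\preceq K_\nu-K_{\nu^*}\preceq\frac1m\big(K_\nu+\eta|\nu|I\big).$$

For $\eta=0$, the same $\nu^*$ works in every dimension.

*Proof.* Rescale the inputs so that $a=1/2$. Take $D=m$ if $N=m$, and $D=d$ otherwise. Let $\zeta$ be the image of $t^{-D/2}d\nu(t)$ under $s=1/t$. By (4), $v^\top K_\nu v=\int L\,d\rho$.

Apply Lemma 3 with $U=C'N$ and $b=\log(2mU)$, where $C'$ is a large absolute constant. Since $\log m\le N\le m$, we have $b\le U$ and $b\le C\log m$. Transform the resulting measure back to obtain $\nu^*$. As $L(0)e^{-2u}\le L(u)\le L(0)e^{-u}$ for $u\geq0$,

$$0\le v^\top(K_\nu-K_{\nu^*})v\le\frac{v^\top K_\nu v}{2m}+e^{-U/2}L(0)\int e^{-u/2}d\rho .$$

If $N=m$, Lemma 1 bounds the last term by $e^{C_0m-U/2}v^\top K_\nu v\le v^\top K_\nu v/(2m)$.

If $N<m$, we use $L(0)\le2^{d/2}|\nu|$ and $\int e^{-u/2}d\rho=2^{d/2}g(2)\le2^{d/2}m\|v\|^2$. The last term is then at most $\eta|\nu|\|v\|^2/m$. ∎

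### B. A universal list of candidates

Very short and very long lengthscales can be removed at little cost.

**Lemma 4.** Let $\Delta=\Delta_m$ and $T=(m\Delta)^{C_2}$, with a large absolute constant $C_2$. Move the mass of $\nu$ below $1/T$ to $1/T$ and the mass above $T$ to $T$. The resulting measure $\bar\nu$ satisfies

$$(1-1/m)K_\nu\preceq K_{\bar\nu}\preceq(1+1/m)K_\nu .$$

*Proof.* Fix $v$ and merge coinciding inputs by adding their coefficients. Then

$$\big|g(t)-\|v\|^2\big|\le me^{-t/(2\Delta^2)}\|v\|^2. \tag{7}$$

Hence $|g(t)-g(T)|\le g(t)/(2m)$ for $t\ge T$.

For small $t$ we use two known inequalities. First, a positive semidefinite $m\times m$ matrix $A$ with unit diagonal satisfies $A\circ A\succeq\mathbf 1\mathbf 1^\top/m$ [20]. For $t\le t'$, we have $G_{t'}=G_t\circ A\circ A$ with $A=G_{(t'-t)/2}$. The Schur product theorem therefore gives $g(t)\le mg(t')$. In particular, $g(1/\Delta)\le m\Delta\int g\,d\nu$.

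Second, Newman's inequality [21] states that $H(t)=\sum_jc_je^{-\lambda_jt}$, with distinct $\lambda_j\ge0$, satisfies

$$\sup_{t\ge0}|H'(t)|\le11\Big(\sum_j\lambda_j\Big)\sup_{t\ge0}|H(t)|.$$

Take $H(t)=e^{-C_1m\Delta t}g(t)$. We have $0\le H\le mg(1/\Delta)$, by the first inequality for $t\le1/\Delta$ and by Lemma 2 for $t\ge1/\Delta$. The function $H$ has at most $m^2$ exponents, each at most $C_1m\Delta+\Delta^2$. It follows that $|g'|\le(m\Delta)^C\int g\,d\nu$ on $[0,1/(C_1m\Delta)]$. For large $C_2$ and $t\le1/T$, this gives

$$|g(t)-g(1/T)|\le\frac1{2m\Delta}\int g\,d\nu .$$

Integrating the two estimates against $\nu$, and using $|\nu|\le\Delta$, completes the proof. ∎

A *candidate* $\kappa$ is a triple $(\nu,w,\sigma_e^2)$ in which $\nu$ consists of finitely many atoms and every nonzero parameter has a rational logarithm. Fix a prefix-free binary code for candidates in which each integer $n$ takes $O(\log(2+|n|))$ bits and the choice $w=(1,\dots,1)$ takes one bit. Let $\pi(\kappa)$ be the probability distribution proportional to $2^{-\mathrm{length}(\kappa)}$. By Kraft's inequality, $\pi(\kappa)\ge2^{-\mathrm{length}(\kappa)}$.

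Let $\lambda_m$ be the smallest eigenvalue of $K^{(m)}$, and define

$$N_m=\min\Big\{m,\;d+\log\frac{2m\Delta_m}{\lambda_m}\Big\},\qquad \Gamma_m=\sqrt{N_m}\,(\log m)^{3/2}\log(m\Delta_m)+d\log m. \tag{8}$$

The term $d\log m$ is omitted if $w=(1,\dots,1)$.

**Lemma 5.** Let $m\ge16$ and $\log\Delta_m\le m$. There is a candidate $\kappa$ with $\log(1/\pi(\kappa))\le C\Gamma_m$ whose Gram matrix $K^\kappa$, including noise, satisfies

$$K^{(m)}\preceq K^\kappa\preceq e^{C/m}K^{(m)}.$$

*Proof.* Write $K=K^{(m)}$ and $\Delta=\Delta_m$. Apply Lemma 4 and split $[1/T,T]$ into $O(\log(m\Delta))$ octaves. On each octave apply Theorem 1 with $\eta=\lambda_m/(2\Delta)\le1$. This leaves at most $C\sqrt{N_m\log m}\,\log(m\Delta)\le Cm^2$ atoms, of total mass at most $\Delta$. The change in the Gram matrix lies between $-3K/m$ and $3K/m$.

By Lemma 2, $G_t\preceq\Delta T^{2C_1m}K_{\bar\nu}\preceq e^{Cm^2}K$ for $t\in[1/T,T]$. For a large constant $C'$, deleting all atoms of mass below $e^{-C'm^2}$ therefore changes the matrix by at most $K/m$.

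All remaining nonzero parameters have logarithms of modulus at most $Cm^2$. Round these logarithms to multiples of $m^{-2}$. By Lemma 2, the resulting matrix lies between $e^{-C/m}K$ and $e^{C/m}K$, where we take $C$ to be an integer. Finally, multiply all masses and the noise variance by $e^{C/m}$. Each parameter takes $O(\log m)$ bits, which gives the bound on $\pi(\kappa)$. ∎

### C. Upper bound

Let $p_\tau^\kappa$ be the Gaussian density given by (1) for candidate $\kappa$. If its Gram matrix on $x_{1:\tau}$ is singular, use the standard normal density instead. Define

$$q_\tau(y)=\frac{\sum_\kappa\pi(\kappa)\,p_\tau^\kappa(y)\prod_{i<\tau}p_i^\kappa(y_i)}{\sum_\kappa\pi(\kappa)\prod_{i<\tau}p_i^\kappa(y_i)} . \tag{9}$$

By induction, the denominator is almost surely finite and $q_\tau$ is a positive probability density. Let $\Phi$ be the standard normal distribution function. Our estimator takes $\tilde\mu_\tau$ to be the median of $q_\tau$ and $\tilde\mu_\tau+\tilde\sigma_\tau$ to be its $\Phi(1)$-quantile.

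**Theorem 2.** Let Assumption 1 hold and let $\delta\in(0,1)$. For every rule that generates the inputs, with probability at least $1-\delta$,

$$\sum_{\tau=1}^m\ell_\tau\le C\big(\Gamma_m+\log(1/\delta)\big)\qquad\text{for all }m\ge2 .$$

*Proof.* Let $V_\tau$ be the total variation distance between $p_\tau$ and $q_\tau$, and let $A_\tau=\int\sqrt{p_\tau q_\tau}$. The numbers

$$\Phi\Big(\frac{\tilde\mu_\tau-\mu_\tau}{\sigma_\tau}\Big)\quad\text{and}\quad\Phi\Big(\frac{\tilde\mu_\tau+\tilde\sigma_\tau-\mu_\tau}{\sigma_\tau}\Big)$$

are within $V_\tau$ of $1/2$ and $\Phi(1)$, respectively. Thus $\ell_\tau\le CV_\tau^2$ if $V_\tau\le0.1$. The same holds otherwise because $\ell_\tau\le1$. Since $V_\tau^2\le1-A_\tau^2$, we obtain $\ell_\tau\le-C\log A_\tau$.

The product $\prod_{\tau\le m}A_\tau^{-1}\sqrt{q_\tau(y_\tau)/p_\tau(y_\tau)}$ is a nonnegative martingale of mean one. By Ville's maximal inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$. On this event, for all $m$,

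$$-\sum_{\tau\le m}\log A_\tau\le\log\frac1\delta+\frac12\log\prod_{\tau\le m}\frac{p_\tau(y_\tau)}{q_\tau(y_\tau)} . \tag{10}$$

The product of the densities (9) telescopes, so $\prod_\tau q_\tau(y_\tau)\ge\pi(\kappa)\prod_\tau p^\kappa_\tau(y_\tau)$ for all candidates simultaneously. We may therefore choose $\kappa$ after the trajectory is known. For this reason feedback causes no additional loss.

If $m<16$ or $\log\Delta_m>m$, the theorem follows from $\ell_\tau\le1$. Otherwise take $\kappa$ from Lemma 5. With $K=K^{(m)}$ and $y=y_{1:m}$,

$$\log\prod_{\tau\le m}\frac{p_\tau(y_\tau)}{p_\tau^\kappa(y_\tau)}=\frac12\log\frac{\det K^\kappa}{\det K}+\frac12y^\top\big((K^\kappa)^{-1}-K^{-1}\big)y\le C,$$

because the quadratic term is nonpositive. The last term of (10) is thus at most $C\Gamma_m$. ∎

**Corollary 1.** On the event of Theorem 2, for every $\varepsilon\in(0,1)$, every $m\ge2$ and every model $\hat\mu$,

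$$M_\tau\le\frac{\tilde M_\tau}{(1-\varepsilon)^2}\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2M_\tau$$

holds for all but $C(\Gamma_m+\log(1/\delta))/\varepsilon^2$ of the steps $\tau\le m$.

*Proof.* At most this many steps have $\ell_\tau>\varepsilon^2$. At the others, apply (2). ∎

**Corollary 2.** Fix $d$ and suppose that $\Delta_m$ grows at most polynomially. The same estimator has the following rates.

| Data | $\Gamma_m$ |
|---|---|
| Arbitrary inputs, any covariance (3) | $O(\sqrt m\,\log^{5/2}m)$ |
| Full Cartesian grid with $m=n^d$ points, any covariance (3) | $O(m^{1/(2d)}\log^3m)$ |
| Arbitrary inputs, with $\sigma_e>0$ or a fixed Matérn covariance | $O(\log^3m)$ |

*Proof.* The first row uses $N_m\le m$.

On a grid, $G_t$ is a Kronecker product of $d$ matrices of size $n$. By (7) and Lemma 2, each factor is at least $(n\Delta_m)^{-Cn}I$ for $t\ge1/\Delta_m$. Hence $N_m\le Cdn\log(n\Delta_m)$.

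In the last row, $1/\lambda_m$ is polynomially bounded. With noise, $\lambda_m\ge\sigma_e^2$. For a Matérn covariance of smoothness $p$, the measure $\nu$ has density proportional to $t^{-p-1}e^{-a/t}$ with $a>0$. For distinct inputs, (7) gives $G_t\succeq I/2$ when $t\ge2\Delta_m^2\log(2m)$, and this range of $t$ has at least inverse polynomial mass. ∎

**Remark 1.** For $w=(1,\dots,1)$, the first row holds with a constant independent of $d$. Suppose in addition that $\sigma_e=0$ and that $\nu$ is supported in $[1,2]$ with $1\le|\nu|\le2$. Then Lemma 4 is not needed, and the proof gives $\sqrt m\,(\log m)^{3/2}$ in place of $\Gamma_m$, with no condition on the distances between the distinct inputs.

**Remark 2.** Theorem 2 extends to covariance functions built by sums and products from $r$ terms, provided that the true Gram matrices are nonsingular. Each term may have the form (3), be a constant in $[1/\Delta_m,\Delta_m]$, or equal $x^\top x'$. This includes the polynomial covariance used in [1]. Choose $\Delta_m$ to serve all terms and admit such expressions as candidates. Apply the proof of Lemma 5 with $\eta=0$ to each term (3), and round the constants and the noise variance upwards. Sums and Schur products preserve $\preceq$ between positive semidefinite matrices, so $K^{(m)}\preceq K^\kappa\preceq e^{Cr/m}K^{(m)}$. The theorem follows with $N_m=m$ and $r\Gamma_m$ in place of $\Gamma_m$.

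## IV. Worst-case examples

We now show that the exponents above cannot be improved. All examples use fixed inputs and noise-free data.

**Lemma 6.** Let $k_1,\dots,k_J$, with $1\le J\le m$, have Gram matrices $K_1,\dots,K_J$ whose sum $K$ is nonsingular. Suppose that for each $i$ there is $v_i\ne0$ with $v_i^\top K_iv_i\ge0.9\,v_i^\top Kv_i$. Then, for every estimator, there is $\theta\in\{1,2\}^J$ such that the covariance $\sum_i\theta_ik_i$ gives

$$\mathrm E\sum_{\tau\le m}\ell_\tau\ge\frac{cJ}{\log(2m/J)} .$$

*Proof.* Draw $\theta$ uniformly and let $y=y_{1:m}$. Given $\theta$, the variable $v_i^\top y/(v_i^\top Kv_i)^{1/2}$ is centered Gaussian. Its variance lies in $[1,1.1]$ if $\theta_i=1$ and in $[1.9,2]$ if $\theta_i=2$. The probability that its modulus exceeds one differs between these cases by at least an absolute constant. Since the $\theta_i$ are independent, the mutual information satisfies

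$$I(\theta;y)\ge\sum_iI(\theta_i;y)\ge cJ.$$

Let $\bar\mu_\tau,\bar\sigma_\tau$ be given by (1) for $K$. The true Gram matrix lies between $K$ and $2K$, so $\bar\sigma_\tau\le\sigma_\tau\le\sqrt2\bar\sigma_\tau$. Moreover, given $\theta$, the variable $\xi_\tau=(\mu_\tau-\bar\mu_\tau)/\bar\sigma_\tau$ is centered Gaussian with variance

$$\big(\mathrm E(y_\tau-\bar\mu_\tau)^2-\sigma_\tau^2\big)/\bar\sigma_\tau^2\le1.$$

For $B\ge1$, clip $\tilde\sigma_\tau$ to $[\bar\sigma_\tau,\sqrt2\bar\sigma_\tau]$ and $\tilde\mu_\tau$ to $[\bar\mu_\tau-B\bar\sigma_\tau,\bar\mu_\tau+B\bar\sigma_\tau]$. Let $\bar q_\tau$ be the Gaussian density with the clipped parameters. If $|\xi_\tau|\le B$, clipping increases neither error, and $\mathrm{KL}(p_\tau\|\bar q_\tau)\le CB^2\ell_\tau$. Otherwise $\mathrm{KL}(p_\tau\|\bar q_\tau)\le C\xi_\tau^2$.

Mutual information is at most the average divergence to any fixed distribution. The chain rule therefore gives

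$$cJ\le\mathrm E\sum_\tau\mathrm{KL}(p_\tau\|\bar q_\tau)\le CB^2\,\mathrm E\sum_\tau\ell_\tau+Cme^{-B^2/4}.$$

Choosing $B^2=4\log(C'm/J)$ with a large constant $C'$ proves the bound on average over $\theta$, and hence for some $\theta$. ∎

**Theorem 3.** Let $m$ distinct inputs include the points $(j/n,0,\dots,0)$, $j=0,\dots,n-1$, in any order, where $n\ge17$. For every estimator there is a covariance (3), with $w=(1,\dots,1)$, $\nu$ supported in $[1,2]$ and $1\le|\nu|\le2$, such that

$$\mathrm E\sum_{\tau\le m}\ell_\tau\ge\frac{c\sqrt n}{\log m}.$$

*Proof.* Let $v^{(j)}$ be the coefficient vector of a $j$-th finite difference on these points, with $1\le j<n$. For $Z\sim\mathcal N(0,1)$,

$$v^{(j)\top}G_tv^{(j)}=\mathrm E\big(2\sin(\sqrt tZ/(2n))\big)^{2j}.$$

We use $1-jx^2/3\le(\sin x/x)^{2j}\le1$ and $\mathrm EZ^{2j+2}=(2j+1)\mathrm EZ^{2j}$. For $t\le2$, they place the expression between $\frac23c_jt^j$ and $c_jt^j$, where $c_j=n^{-2j}\mathrm EZ^{2j}$.

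Let $J=\lfloor\sqrt{n-1}/4\rfloor$. For $l=1,\dots,J$, put $t_l=e^{l/(2J)}\in[1,2]$ and $K_l=a_lG_{t_l}$, with $a_l\propto e^{-4l^2}$ and $\sum_la_l=1$. Take $v_i=v^{(16Ji)}$. As a function of $l$,

$$a_lt_l^{16Ji}\propto e^{-4(l-i)^2}.$$

Since $\sum_{l\ne i}e^{-4(l-i)^2}<0.04$, the $i$-th term contributes more than $90\%$ of $v_i^\top Kv_i$. Lemma 6 applies. ∎

Taking $n=m$ and $n=m^{1/d}$ shows that the first two rows of Corollary 2 are minimax optimal up to logarithms.

**Remark 3.** Some dependence on $\Delta_m$ is necessary. In one dimension, take the inputs $0$ and $R^{-i}$, $i=1,\dots,m-1$, with $R=100$. Let $K_l=R^{-l}G_{R^{2l}}$, and let $v_i$ take the difference between the outputs at $R^{-i}$ and $0$. Then $v_i^\top K_lv_i=2R^{-l}(1-e^{-R^{2(l-i)}/2})$. This exceeds $0.78R^{-i}$ for $l=i$ and is at most $2R^{-i-|l-i|}$ otherwise. By Lemma 6, the worst-case loss is at least $cm$.

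The last example concerns Assumption 1 itself. In [5], the known kernel profile needs only a radially non-increasing spectral density. This property does not suffice when the profile is unknown.

**Theorem 4.** For every $d$ there is $c_d>0$ such that the following holds for all large $m$ and the inputs $(j/m,0,\dots,0)$, $j=0,\dots,m-1$. For every estimator there is an isotropic covariance on $\mathbb R^d$, with variance in $[1,2]$ and a radially non-increasing spectral density supported in $\|\omega\|\le m$, such that

$$\mathrm E\sum_{\tau\le m}\ell_\tau\ge c_dm .$$

*Proof.* In this proof, constants may depend on $d$. Let $A$ be large, $B=e^A$ and $J=\lfloor m/(4B)\rfloor$. For $J<l\le2J$, let $k_l$ have spectral density $e^{-Al}\mathbf 1\{\|\omega\|\le Bl\}$, times a common factor that gives $\sum_lk_l$ unit variance. The marginal density along the first axis is proportional to

$$S_l(\omega)=e^{-Al}(B^2l^2-\omega^2)^{(d-1)/2}\,\mathbf 1\{|\omega|\le Bl\}.$$

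Fix $i\in(J,2J]$ and put $\omega_i=B(i-\frac12)$. On $(0,2BJ]$, the function $\phi(\omega)=2\log\sin(\omega/(2m))$ is concave and satisfies $1/\omega\le\phi'(\omega)\le2/\omega$. Let $n=\lceil A/(B\phi'(\omega_i))\rceil$, so that $n\le2AJ+1$. Concavity gives, for $|\omega|\le2BJ$,

$$W(\omega):=\frac{|1-e^{\mathrm i\omega/m}|^{2n}}{|1-e^{\mathrm i\omega_i/m}|^{2n}}\le e^2\,e^{A(|\omega|-\omega_i)/B}.$$

Also, $W\ge1$ on $[\omega_i,\omega_i+1]$.

Let $P(\xi)$ be the average of $e^{\mathrm ij\xi/m}$ over $0\le j<\lceil m/2\rceil$. Then $|P(\xi)|\ge1/2$ for $|\xi|\le1$, and $|P(\xi)|\le\min\{1,2\pi/|\xi|\}$ for $|\xi|\le m$. The product $P(\omega-\omega_i)(1-e^{\mathrm i\omega/m})^n$ has degree less than $m$ in $e^{\mathrm i\omega/m}$. Its coefficient vector $v\in\mathbb C^m$ satisfies

$$v^*K_lv\propto E_l:=\int|P(\omega-\omega_i)|^2\,W(\omega)S_l(\omega)\,d\omega ,$$

with a factor independent of $l$.

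Put $E=e^{-Ai}(B^2J)^{(d-1)/2}$. Integration over $[\omega_i,\omega_i+1]$ gives $E_i\ge cE$. With $r_l=l-|\omega|/B$, we have $B^2l^2-\omega^2\le4B^2Jr_l$ on the support of $S_l$. Hence

$$\sum_{l\ne i}E_l\le CEe^{A/2}\int_{|\omega|\le2BJ}|P(\omega-\omega_i)|^2\sum_{l\ne i,\ r_l\ge0}r_l^{(d-1)/2}e^{-Ar_l}\,d\omega .$$

The inner sum is always at most $C$. For $|\omega-\omega_i|<B/2$, all its terms have $r_l>1$, so it is at most $Ce^{-A}$. Therefore

$$\sum_{l\ne i}E_l\le CEe^{A/2}(e^{-A}+1/B)\le CEe^{-A/2}.$$

For a large fixed $A$, we obtain $v^*(K_i-0.9K)v>0$, where $K=\sum_lK_l$. The real or the imaginary part of $v$ then satisfies the same inequality. Lemma 6 applies with $J\ge cm$. Each covariance $\sum_l\theta_lk_l$ has the stated properties. ∎

## Conclusion

The MSPE of a misspecified GP model can be learned from one closed-loop trajectory when the true covariance is an unknown scale mixture of SE functions. For a polynomial range of scales, the minimax cumulative loss is of order $\sqrt m$ for arbitrary inputs and $m^{1/(2d)}$ on grids, up to logarithms. It becomes linear if the spectral density is only known to be radially non-increasing.

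The guarantee concerns the inputs that are actually visited, and it does not identify the exceptional steps. The estimator averages over an infinite list of candidates. Whether the same rate can be attained in polynomial time from noise-free data remains open.
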